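# Forced Correlations of Conjunctive Features in Gaussian Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Logic summarizes relational data by the covariance matrices of logical features. We ask which properties of such a matrix are forced by the feature itself, whatever the data. We study connected conjunctions of atoms without constants, negation or inequalities. We prove that two distinct variables have non-negative covariance in every example if and only if a reflection of the feature exchanges them. All other covariances between distinct variables can be prescribed simultaneously, subject only to the symmetries of the feature. We then determine the closure of the set of attainable covariance matrices for tree-like features and for features whose reflections exchange only twin variables. In the second class, the best constant in a variance inequality is the Lovász number of a graph. It follows that symmetry and reflection positivity do not imply all the constraints on a covariance matrix.

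**Keywords:** Statistical Relational Learning, Covariance, Homomorphisms, Reflection Positivity

## 1 Introduction

In Gaussian Logic, introduced by Kuželka, Szabóová, Holec and Železný [8], every match of a feature in an example yields a vector of measurements. The covariance matrix of these vectors is used to build models and to search for correlated groups of genes. Some correlations, however, have a sign that does not depend on the data. The gene motif displayed in [8] contains two targets of a common regulator, and their covariance is non-negative for every network and all measurements. To interpret a learned matrix, one should know which matrices the feature could have produced. To our knowledge, this question has not been studied.

In this paper we consider connected conjunctions of atoms whose arguments are variables. For all such features we determine the forced signs of covariances (Theorem 1). We also show that suitable data can separate variables unless they are related by a sequence of reflections (Theorem 2). With these tools we find all attainable matrices, up to closure, for tree-like features (Theorem 3) and for features whose reflections exchange only twins (Theorem 4).

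That a reflection produces positivity is classical [6]. For graphs, our reflections are the cut involutions of Conlon and Lee [4]. The difficulty lies in the converse. The closest work we know concerns the conjecture that a graph with non-negative homomorphism counts under all signed weights has a suitable reflection. It was posed, and proved for trees, in [1]; see [5, 7] for later progress. Our problem has no signed weights, and a sign can enter only through the two measured values. Our proofs use Lovász's method of recovering symmetries from homomorphism counts [10]. We also borrow the idea of perturbing a homomorphism inequality around a case of equality from work on graph norms [9, 12].

## 2 A Framework for Feature Covariances

A *feature* $\varphi$ is a finite set of atoms of positive arity, read as a conjunction, whose arguments are variables. A constant that merely names a type of relation can be absorbed into the predicate symbol. We write $V$ for the set of variables. Two distinct variables are *adjacent* if they share an atom. **Throughout, $\varphi$ is connected** under adjacency. Different components of a disconnected feature are independent within each example.

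An *example* $e=(H,\theta)$ is a finite set $H$ of ground atoms together with a real value $\theta(z)$ for each constant $z$. A *match* is a substitution $f$, not necessarily injective, that maps $\varphi$ into $H$. We consider only examples with at least one match. For a uniformly random match put $X_v=\theta(f(v))$, and let $\Sigma(\varphi,e)$ be the covariance matrix of $(X_v)_{v\in V}$. We study
$$\mathcal C(\varphi)=\{\Sigma(\varphi,e): e\text{ is an example}\}$$
and its closure $\overline{\mathcal C}(\varphi)$.

In [8], only distinguished variables $R_i$ carry values, and they range over a separate sort of constants. To cover this setting, record the sort of each variable by a unary atom. The $\Sigma$-matrices of [8] are then exactly the principal submatrices of ours indexed by the $R_i$. Indeed, a two-sorted example becomes one of ours when sort atoms and dummy values are added. Conversely, we can split each constant into one copy for each sort that it satisfies and lift the other atoms to the copies.

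Let $\Gamma$ be the group of permutations of $V$ that preserve $\varphi$. A matrix $A$ is *invariant* if $A_{\gamma u,\gamma v}=A_{uv}$ for all $\gamma\in\Gamma$.

It is convenient to allow weights. A *weighted structure* $M$ consists of a finite set $\Omega$, a function $\alpha:\Omega\to[0,\infty)$, and a function $W_p:\Omega^k\to[0,\infty)$ for each $k$-ary predicate $p$. A map $f:V\to\Omega$ has weight
$$w(f)=\prod_{v\in V}\alpha(fv)\prod_{p(\mathbf v)\in\varphi}W_p(f\mathbf v).$$
If the total weight is positive, we draw $f$ with probability proportional to $w(f)$. Any $\theta:\Omega\to\mathbb R$ then defines $X$ as before. The next lemma is proved in the Appendix.

**Lemma 1.** *The set $\mathcal C(\varphi)$ is a convex cone of invariant positive semidefinite matrices. The distribution of $X$ in a weighted structure is a limit of its distributions in examples with values in $\theta(\Omega)$. Both its covariance matrix and its second-moment matrix belong to $\overline{\mathcal C}(\varphi)$.*

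The training-set estimate $\widehat\Sigma_\varphi$ of [8] is the covariance matrix of a suitably weighted disjoint union of examples, so it also lies in $\overline{\mathcal C}(\varphi)$. Approximate normality imposes no further restriction. Take the $n$-th direct power of an example and add the values of the coordinates with the factor $n^{-1/2}$. This preserves $\Sigma$, and the centred distribution tends to $N(0,\Sigma)$.

**Definition 1 (Reflection).** *A* reflection *is an involution $\sigma\in\Gamma$ that exchanges two disjoint non-empty sets $U,U'$ and fixes all other variables, where no variable of $U$ is adjacent to a variable of $U'$. The pairs $\{u,\sigma u\}$ with $u\in U$ are called* mirror pairs.

For example, $B$ and $C$ form a mirror pair in $expr(A,B)\wedge expr(A,C)$. Consider next a hexagon with both atoms $link(u,v)$ and $link(v,u)$ on each side. Variables at distance two form mirror pairs. Opposite variables do not: the automorphisms exchanging them fix no variable, whereas a reflection of a connected feature must fix one.

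## 3 Signs of Covariances

In this section we determine which signs are forced. Let $\sigma$ be a reflection and condition on the match outside $U\cup U'$. The restrictions of $f$ and $f\sigma$ to $U$ are then independent and identically distributed. Hence, for each vector $b$ vanishing on $U'$,
$$\sum_{u,v}b_ub_v\Sigma_{u,\sigma v}=\operatorname{Var}\Big(\mathbf E\Big[\sum_u b_uX_u\;\Big|\;f|_{V\setminus(U\cup U')}\Big]\Big)\ \ge 0. \tag{1}$$
These are the *reflection positivity* inequalities. For the converse we need the following lemma, where $\langle A,\Sigma\rangle=\sum_{u,v}A_{uv}\Sigma_{uv}$.

**Lemma 2.** *Let $A\ne0$ be a symmetric invariant matrix with zero diagonal. If $\langle A,\Sigma\rangle\ge0$ for all $\Sigma\in\mathcal C(\varphi)$, then $A_{uv}>0$ for some mirror pair $\{u,v\}$.*

The proof, given in the Appendix, grows the two halves of a reflection one atom at a time. Positivity guarantees that the growth continues until the halves are complete.

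**Theorem 1.** *Let $\varphi$ be a connected feature.*

1. *Every mirror pair has non-negative covariance in every example.*
2. *Assign real numbers to all other pairs of distinct variables, with equal numbers on pairs in the same $\Gamma$-orbit. Then some example has exactly these covariances.*

*In particular, two distinct variables have non-negative covariance in every example if and only if they form a mirror pair.*

*Proof.* Part 1 follows from (1). For Part 2, let $E$ be the space of symmetric invariant matrices that vanish on the diagonal and on mirror pairs. Setting these entries to zero maps $\mathcal C(\varphi)$ to a convex cone in $E$. If this cone were not all of $E$, it would lie in a half-space $\langle A,\cdot\rangle\ge0$ with $0\ne A\in E$. This contradicts Lemma 2. □

Deciding whether a given covariance is always non-negative is therefore a finite problem. We show in the Appendix that it is polynomial-time equivalent to graph isomorphism.

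## 4 Symmetry Breaking

Theorem 1 gives no control over variances. To obtain whole matrices, we want to treat different variables differently, although they may range over the same constants.

Let $\Gamma_0$ be the subgroup generated by the reflections, which is normal in $\Gamma$. Call its orbits on $V$ *colours*. Let $\mathcal O$ be the set of colours and let $c_0:V\to\mathcal O$ send each variable to its colour.

**Theorem 2.** *For every connected feature and every $\varepsilon>0$ there are an example and a map $\chi$ from its constants to $\mathcal O$ such that a random match satisfies $\chi f\in\{c_0\gamma:\gamma\in\Gamma\}$ with probability at least $1-\varepsilon$.*

The proof is in the Appendix. A related device in [1] separates the classes of the walk-tree partition of a graph. Theorem 2 can also separate variables that are related by automorphisms.

We use the theorem as follows. A *coloured field* is a random vector $\xi\in\Xi^V$, with $\Xi$ finite, whose probabilities are proportional to
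$$\prod_v\psi_{c_0v}(\xi_v)\prod_{p(\mathbf v)\in\varphi}\psi_{p,c_0\mathbf v}(\xi_{\mathbf v}).$$
The factors are non-negative and, as indicated, are chosen according to predicates and colours. Given real functions $t_o$ on $\Xi$, one for each colour, the *values* of the field are $t_{c_0v}(\xi_v)$.

**Corollary 1.** *The second-moment matrix of the values of a coloured field, averaged over $\Gamma$, belongs to $\overline{\mathcal C}(\varphi)$.*

*Proof.* Take an example from Theorem 2, with set of constants $\Omega$. Lift it to $\Omega\times\Xi$ and multiply its weights by the factors $\psi$ selected by $\chi$. Use the factor 1 for combinations of colours that do not occur in $\varphi$. Give $(z,\xi)$ the value $t_{\chi z}(\xi)$.

After summation over $\Xi^V$, a match $f$ has a weight $Z_{\chi f}$ that depends only on $\chi f$ and not on $\varepsilon$. If $\chi f=c_0\gamma$, this weight is $Z_{c_0}>0$, and the values are those of the field permuted by $\gamma$. These colourings are equally likely by symmetry. The total probability of all other colourings tends to zero with $\varepsilon$. Lemma 1 completes the proof. □

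## 5 Tree-like Features

The efficient algorithms of [8] use *tree-like* features. For a connected feature, this means that the incidence graph of variables and atoms is a tree.

The group $\Gamma$ preserves the centre of this tree and the two kinds of nodes. An automorphism that fixes an atom fixes its arguments. Some variable $\rho$ is therefore fixed by all of $\Gamma$, and we take it as the root. For an atom $a$ with at least two variables, let $V_a$ consist of the variables whose path to $\rho$ passes through $a$. The *blocks* are these sets and $V$ itself. Square brackets denote $\Gamma$-orbits of variables or blocks.

**Theorem 3.** *Let $\varphi$ be connected and tree-like. Then $\Sigma\in\overline{\mathcal C}(\varphi)$ if and only if*
$$\Sigma_{uv}=\sum_{\text{blocks }B\ni u,v}D_{[B]}([u],[v])\qquad(u,v\in V), \tag{2}$$
*where each $D_{[B]}$ is a positive semidefinite matrix indexed by the orbits that meet $B$.*

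These are the covariances of nested random effects, familiar from hierarchical exchangeability [2]. The theorem says that a tree-like feature imposes this structure and nothing more.

*Proof.* Take a random match. Reveal $f(\rho)$, and then the arguments of the atoms in order of depth. Let $\rho=v_0,a_1,v_1,\ldots,a_k,v_k=u$ be the path to $u$. At every stage, the last revealed variable on this path separates the rest of the path from all other revealed variables. The only increments of the conditional expectation of $X_u$ are thus
$$d_{V,u}=\mathbf E[X_u\mid f(\rho)]-\mathbf EX_u,\qquad d_{V_{a_i},u}=\mathbf E[X_u\mid f(v_i)]-\mathbf E[X_u\mid f(v_{i-1})].$$
Increments from different stages are uncorrelated, so $\Sigma_{uv}=\sum_{B\ni u,v}\mathbf E[d_{B,u}d_{B,v}]$.

If $u$ and $\gamma u$ both lie in $V_{a_i}$, then $\gamma$ fixes $a_i$, because it preserves depth. It therefore fixes $v_{i-1}$ and $v_i$. Since $f\gamma$ and $f$ have the same distribution, $d_{V_{a_i},u}=d_{V_{a_i},\gamma u}$. The same holds for the block $V$. Symmetry also shows that blocks in one orbit give the same Gram matrix, and (2) follows. Each orbit of blocks contributes a positive semidefinite matrix to (2), so bounded $\Sigma$ gives bounded $D_{[B]}$. The set defined by (2) is therefore closed.

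For the converse, Lemma 1 lets us assume that only one $D_{[B]}$ is non-zero and that it equals $bb^T$. Distinct blocks in $[B]$ hang from distinct atoms of equal depth, so they are disjoint and non-adjacent. Their union $B^*$ is a union of colours. Take the coloured field with $\Xi=\{-1,1\}$ in which each atom requires its arguments in $B^*$ to have equal signs. Each block in $[B]$ then carries a single uniform sign, and these signs are independent. Use the values $b_{[v]}\xi_v$ on $B^*$ and zero elsewhere. Their second-moment matrix is the invariant matrix (2), and Corollary 1 applies. □

Let us apply this to the gene motif of [8], without its disconnected label atom and with $ph$ standing for phosphorylation:
$$g(A,R_2)\wedge ph(A,B)\wedge g(B,R_3)\wedge ph(A,C)\wedge g(C,R_4).$$
Up to closure, the covariance matrices of $(R_2,R_3,R_4)$ are exactly
$$\begin{bmatrix}a&c&c\\c&b+d&b\\c&b&b+d\end{bmatrix},\qquad a,b,d\ge0,\quad c^2\le ab.$$
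When the variances are positive, the only restriction beyond symmetry is
$$\operatorname{corr}(R_3,R_4)\ge\operatorname{corr}(R_2,R_3)^2.$$

## 6 Features with Twins

Cycles produce constraints of a different kind. Two distinct variables are *twins* if they are non-adjacent and their transposition belongs to $\Gamma$. Twins form a mirror pair. Conjugating transpositions shows that being equal or twins is an equivalence relation.

Let $T$ be the set of variables that have a twin. For a symmetric invariant matrix $\Sigma$ and twins $u,u'$, put $n_u=\Sigma_{uu}-\Sigma_{uu'}$. Let $N$ be the $V\times T$ matrix with $N_{uu}=n_u$ and all other entries zero.

**Theorem 4.** *Let $\varphi$ be a connected feature in which every mirror pair is a pair of twins. Then $\Sigma\in\overline{\mathcal C}(\varphi)$ if and only if $\Sigma$ is symmetric and invariant and there is a symmetric $T\times T$ matrix $Q$ with*
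$$\begin{bmatrix}\Sigma&N\\N^T&Q\end{bmatrix}\succeq0,\qquad Q_{uu}=n_u,\qquad Q_{uv}=0\ \text{ for distinct non-adjacent }u,v. \tag{3}$$
*In particular, if $\varphi$ has no reflection, then $\overline{\mathcal C}(\varphi)$ consists of all invariant positive semidefinite matrices.*

*Proof.* Given an example, consider the residuals used in conditional autoregression [3]:
$$\epsilon_u=X_u-\mathbf E[X_u\mid f(v),\,v\ne u].$$
The residual $\epsilon_u$ depends only on the match at $u$ and its neighbours. It is uncorrelated with every function that does not involve $f(u)$, and $\operatorname{Cov}(\epsilon_u,X_u)=\operatorname{Var}\epsilon_u$. For twins the two conditional expectations coincide, so $X_u-X_{u'}=\epsilon_u-\epsilon_{u'}$. Taking variances gives $\operatorname{Var}\epsilon_u=n_u$. The joint covariance matrix of $X$ and $(\epsilon_u)_{u\in T}$ thus satisfies (3). The condition passes to limits, because the diagonal of $Q$ bounds its entries.

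Conversely, assume (3). By averaging, we may take $Q$ invariant. For $\varepsilon>0$ write
$$\Sigma=N(Q+\varepsilon I)^{-1}N^T+D_\varepsilon .$$
The Schur complement $D_\varepsilon$ is invariant and satisfies $0\preceq D_\varepsilon\preceq\Sigma$.

The first summand is the second-moment matrix of $N\xi$, where $\xi$ is centred normal with precision matrix $Q+\varepsilon I$. Share each factor $\exp(-Q_{uv}\xi_u\xi_v)$ of its density equally among the atoms containing $u$ and $v$. By hypothesis the colours are the twin classes, and an atom contains at most one variable of each class. For adjacent $u,v$, both $Q_{uv}$ and the number of common atoms depend only on the classes. Restricting the density to a finite grid therefore gives a coloured field, with dummy coordinates outside $T$. Letting the grid grow and become finer, Corollary 1 places the first summand in $\overline{\mathcal C}(\varphi)$.

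For twins $u,u'$, the difference $y$ of their coordinate vectors is an eigenvector of both $\Sigma$ and $Q$, with eigenvalue $n_u$. Hence
$$D_\varepsilon y=\frac{n_u\varepsilon}{n_u+\varepsilon}\,y\to0\qquad(\varepsilon\to0).$$
Any limit point $D$ of $D_\varepsilon$ is therefore an invariant sum of matrices $bb^T$ with $b$ constant on colours. Corollary 1, applied to fields with a single state, gives $D\in\overline{\mathcal C}(\varphi)$. We also have $\Sigma-D\in\overline{\mathcal C}(\varphi)$, and the claim follows by addition. □

The variance of the average measurement is used in [8] to rank features. We now ask how small it can be. Let $G$ be a connected graph on $\{1,\ldots,n\}$, with $n\ge2$. The feature $\varphi_G$ has two variables $i^+,i^-$ for each vertex. For each edge $ij$ with $i<j$ it has the four atoms $p_{ij}(i^\pm,j^\pm)$. Its automorphisms only exchange twins, so Theorem 4 applies.

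The *Lovász number* $\vartheta(G)$ is the minimum of $\max_i\langle c,y_i\rangle^{-2}$ over unit vectors $c,y_1,\ldots,y_n$ such that $y_i\perp y_j$ for distinct non-adjacent $i,j$. For the pentagon it equals $\sqrt5$ [11].

**Corollary 2.** *The largest $t$ such that*
$$\operatorname{Var}\Big(\sum_vX_v\Big)\ \ge\ t\,\min_i\operatorname{Var}(X_{i^+}-X_{i^-})$$
*holds for $\varphi_G$ in every example is $t=\vartheta(G)$.*

*Proof.* We may assume that the minimum on the right is 1. Use covariance as the inner product and put $Y=\sum_vX_v$ and $\eta_i=\epsilon_{i^+}+\epsilon_{i^-}$. By the preceding proof,
$$\langle Y,\eta_i\rangle=\|\eta_i\|^2=\operatorname{Var}(X_{i^+}-X_{i^-})\ge1,$$
and $\eta_i\perp\eta_j$ for distinct non-adjacent $i,j$. Normalizing $Y$ and the $\eta_i$ gives $\vartheta(G)\le\|Y\|^2$.

Now let $t>\vartheta(G)$ and take optimal $c,y_i$. The numbers $\beta_i=(\sqrt t\langle c,y_i\rangle)^{-1}$ satisfy $|\beta_i|<1$. Take new orthonormal vectors $\zeta_i,\delta_i$, orthogonal to $c$ and all $y_j$, and put $\eta_i=\beta_iy_i+(1-\beta_i^2)^{1/2}\zeta_i$. These unit vectors are linearly independent. Let $x_i$ be the dual basis of their span. Since $\langle\sqrt t\,c,\eta_i\rangle=1$, the vector $\sum_i x_i$ is the projection of $\sqrt t\,c$ onto that span.

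Represent $X_{i^\pm}$ by $(x_i\pm\delta_i)/2$ and $\epsilon_{i^\pm}$ by $(\eta_i\pm\delta_i)/2$. Their Gram matrix is invariant and satisfies (3). Every difference of twins has variance 1, and the sum has variance at most $t$. By Theorem 4, no constant larger than $t$ is valid. □

This bound does not follow from symmetry, positive semidefiniteness and reflection positivity. For the pentagon, let $\Sigma$ be the Gram matrix of the vectors $(x_i\pm\delta_i)/2$, where now the $x_i$ have Gram matrix $C=21(I+10J)^{-1}$ and $J$ is the all-ones matrix. The $\delta_i$ are again orthonormal and orthogonal to the $x_j$.

A reflection exchanges the twins over an independent set $S$, so $|S|\le2$. For $b$ as in (1) and $y_i=(b_{i^+}+b_{i^-})/2$, the left side of (1) is at least $y^TCy-\sum_{i\in S}y_i^2$. This is non-negative, because the principal submatrix of $C^{-1}$ on $S$ has no eigenvalue above 1. Thus $\Sigma$ satisfies all inequalities (1). Its twin differences have variance 1, but its sum has variance $35/17<\sqrt5$.

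## 7 Conclusions and Future Work

For connected conjunctions of atoms, the covariance of two distinct variables has a forced sign exactly when a reflection exchanges them. For tree-like features and for features whose mirror pairs are twins, we have described all attainable matrices up to closure. These descriptions separate what a learned matrix says about the data from what is built into the feature.

We have not determined $\overline{\mathcal C}(\varphi)$ for arbitrary features, and we do not know whether it always has a semidefinite description. Negated atoms and inequalities between variables, which [8] also permits, are not covered. Our constructions give no useful bound on the size of the examples.

## Appendix

This appendix contains the remaining proofs and the test for mirror pairs.

### Proof of Lemma 1

Invariance follows from $w(f\gamma)=w(f)$. Scaling $\theta$ scales $\Sigma$. In the direct product of two examples, a random match is a pair of independent matches. Adding the values of the two coordinates therefore adds the covariance matrices.

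Given a weighted structure, rescale it so that $W_p\le1$. Take $\lfloor n\alpha(z)\rfloor$ copies of each $z$, all with value $\theta(z)$. Include each ground atom independently, with the probability given by $W_p$ on the underlying tuple. The number of matches lying over a fixed $f:V\to\Omega$, divided by $n^{|V|}$, has mean $w(f)+O(1/n)$. Its variance is $O(1/n)$, because substitutions with disjoint images succeed independently. Chebyshev's inequality yields examples whose distributions converge as claimed, and their covariances converge too.

Finally, take two disjoint copies of the structure, with values $\theta$ and $-\theta$. Since $\varphi$ is connected, each map of positive weight stays in one copy. The new covariance matrix is the original second-moment matrix. □

### Proof of Lemma 2

A *kernel* is a real function $K(\iota,\kappa)$ of two tuples of variables of $\varphi$, each with a fixed index set. For a weighted structure $M$ and real functions $g,h$ on the corresponding powers of $\Omega$, put
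$$K_M(g,h)=\sum_{\iota,\kappa}K(\iota,\kappa)\sum_fw(f)\,g(f\iota)\,h(f\kappa).$$
All kernels below are invariant, meaning that $K(\gamma\iota,\gamma\kappa)=K(\iota,\kappa)$ for $\gamma\in\Gamma$. A symmetric kernel is *positive* if $K_M(g,g)\ge0$ for all $M$ and $g$.

**Observation 1** (after [10]). *If $K$ is invariant and $K_M$ vanishes for every $M$, then $K=0$.*

*Proof.* Take $\Omega=V$ and let the $W_p$ indicate the atoms of $\varphi$. Let $g,h$ indicate fixed tuples $\iota_0,\kappa_0$. Then $K_M(g,h)$ is a polynomial in the numbers $\alpha(v)$. Only automorphisms contribute to its monomial $\prod_v\alpha(v)$, whose coefficient is therefore $|\Gamma|K(\iota_0,\kappa_0)$. □

A *pattern* $P$ is a set of atoms over a finite set of variables $V_P$ with a root $r$. An *embedding* is an injection $\iota:V_P\to V$ with $\iota P\subseteq\varphi$. For $S\subseteq V_P\setminus\{r\}$, two embeddings *meet in $S$* if they agree on $S$ and their images have no other common variable. Define $K^{P,S}(\iota,\kappa)=A_{\iota r,\kappa r}$ for embeddings that meet in $S$, and zero otherwise.

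Call $(P,S)$ *admissible* if $K^{P,S}$ is non-zero and positive. The pattern consisting of a root alone, with $S=\emptyset$, is admissible. Its kernel is $A$, because $A$ has zero diagonal, and it is positive by the second-moment assertion of Lemma 1.

**Observation 2.** *Let $(P,S)$ be admissible, let $K=K^{P,S}$, and suppose that $K(\iota_0,\kappa_0)\ne0$. If an atom of $\varphi\setminus\iota_0P$ contains $\iota_0x$ for some $x\in V_P\setminus S$, then there is an admissible pair whose pattern has one more atom.*

*Proof.* Let the atom have predicate $p$ and contain $\iota_0x$ in position $j$. Form $P'$ by adding a copy $p(\mathbf y)$ of it to $P$, with new variables for its arguments outside $\iota_0V_P$. Thus $y_j=x$, and $\iota_0$ extends to an embedding $\iota_0'$ of $P'$. We establish the inequality
$$\sum_{\iota,\kappa}K(\iota,\kappa)\sum_fw(f)F_\iota(f)F_\kappa(f)\ge0 \tag{4}$$
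in all weighted structures, for several families $F$ in turn.

*Step 1: reading a neighbouring atom.* Let $\mathcal A(\iota)$ be the set of tuples $\mathbf v$ with $p(\mathbf v)\in\varphi$ and $v_j=\iota x$. First consider
$$F_\iota(f)=\sum_{l=1}^{q}g_l(f\iota)\prod_{\mathbf v\in\mathcal A(\iota)}b_l(f\mathbf v),\qquad b_l\ge0.$$
Replace $\Omega$ by $\Omega\times\{0,\ldots,q\}$ and call the second coordinate a mark. Multiply $\alpha$ by $\varepsilon$ on non-zero marks. Multiply $W_p$ by $b_l$ when the $j$-th argument has mark $l\ge1$. Use the test function that equals $\varepsilon^{-1}g_l$ when coordinate $x$ has mark $l\ge1$, and zero when it has mark 0.

On the support of $K$, the variables $\iota x$ and $\kappa x$ are distinct, and both must have non-zero marks for a term to contribute. Terms with a third non-zero mark are $O(\varepsilon)$. Positivity of $K$ therefore gives (4) as $\varepsilon\to0$.

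For any real function $b$ we have $1+\eta b\ge0$ for small $\eta$, and $\eta^{-1}\big(\prod(1+\eta b)-1\big)\to\sum b$ as $\eta\to0$. Every function $h$ of two tuples over a finite set is a finite sum of products. Consequently, (4) holds for
$$F_\iota(f)=g(f\iota)+\sum_{\mathbf v\in\mathcal A(\iota)}h(f\iota,f\mathbf v)$$
with arbitrary real $g$ and $h$.

*Step 2: selecting the extensions.* Apply Step 1 to $\Omega\times\{1,\ldots,n\}$, with $\alpha$ divided by $n$ and all other weights unchanged. This gives each variable an independent uniform label. Given a function $g'$ on $\Omega^{V_{P'}}$, define $h$ as follows. If the labels of its arguments have the same pattern of equalities as the list $(V_P,\mathbf y)$, it evaluates $g'$, reading each variable at its first place in the list. Otherwise it is zero.

All labels are distinct with probability $1-O(1/n)$. In that event, $h$ selects exactly the embeddings of $P'$ that extend $\iota$. Letting $n\to\infty$ proves (4) for
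$$F_\iota(f)=g(f\iota)+\sum_{\iota'\text{ extends }\iota}g'(f\iota').$$
For embeddings $\iota',\kappa'$ of $P'$, put $L(\iota',\kappa)=K(\iota'|_{V_P},\kappa)$ and $K'(\iota',\kappa')=K(\iota'|_{V_P},\kappa'|_{V_P})$. Extend both kernels by zero. Then (4) reads
$$K_M(g,g)+2L_M(g',g)+K'_M(g',g')\ge0.$$
Thus $K'$ is positive. If $K'$ were zero, scaling $g'$ would force $L_M=0$ for all $M$. By Observation 1, this contradicts $L(\iota_0',\kappa_0)\ne0$.

*Step 3: fixing the overlap.* Let $m$ be the largest number of variables shared by the images of a pair in the support of $K'$. For injections $s,t:\{1,\ldots,m\}\to V_{P'}$, let $K^{s,t}$ be the restriction of $K'$ to pairs with $\iota's=\kappa't$. At least one of these kernels is non-zero.

Replace $\Omega$ by $\Omega\times\{0,\ldots,m\}$, multiplying $\alpha$ by $\varepsilon^2$ on non-zero marks and leaving the other weights unchanged. Choose a function $g_s$ for each $s$. Let the test function equal $\varepsilon^{-m}g_s$ when each coordinate $s(i)$ has mark $i$ and all other coordinates have mark 0. Let it vanish on all other markings. A term survives as $\varepsilon\to0$ exactly when only $m$ variables have non-zero marks, which requires $\iota's=\kappa't$. Hence
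$$\sum_{s,t}K^{s,t}_M(g_s,g_t)\ge0.$$
If all diagonal kernels $K^{s,s}$ were zero, the off-diagonal forms would vanish too, contradicting Observation 1. Some $K^{s,s}$ is therefore non-zero, and it is positive.

Let $S'$ be the image of $s$. By maximality of $m$, the images of a pair in the support of $K^{s,s}$ share only the image of $S'$. The restrictions of such a pair meet in $S$, so $S'\cap V_P=S$. Conversely, any two embeddings of $P'$ that meet in $S'$ restrict to embeddings that meet in $S$. Thus $K^{s,s}=K^{P',S'}$, and $(P',S')$ is admissible. □

To finish the proof of Lemma 2, choose an admissible $(P,S)$ with as many atoms as possible. This number is at most $|\varphi|$. Positivity in the one-element structure shows that the entries of $K^{P,S}$ have a non-negative sum. Some entry $K^{P,S}(\iota,\kappa)=A_{\iota r,\kappa r}$ is therefore positive.

Put $U=\iota(V_P\setminus S)$ and $U'=\kappa(V_P\setminus S)$. By Observation 2 and the symmetry of the kernel, every atom meeting $U$ lies in $\iota P$, and every atom meeting $U'$ lies in $\kappa P$. No atom meets both sets. Exchanging $\iota x$ with $\kappa x$ for all $x\in V_P\setminus S$ is thus a reflection, and $\{\iota r,\kappa r\}$ is a mirror pair. □

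### Proof of Theorem 2

A *coloured structure* is a weighted structure with strictly positive weights and a surjection $\chi:\Omega\to\mathcal O$. For $c:V\to\mathcal O$, put
$$\ell_c=\log\sum_{f:\,\chi f=c}w(f).$$
Then $\ell_{c\gamma}=\ell_c$ for $\gamma\in\Gamma$. Multiply two coloured structures by taking the pairs of elements of equal colour, with product weights. This operation adds their vectors $(\ell_c)$.

Let $\mathcal B$ be the set of colourings outside $c_0\Gamma$, which we may assume non-empty. It suffices to find a coloured structure with $\ell_{c_0}>\ell_c$ for all $c\in\mathcal B$. Its high powers have the required property, and Lemma 1, with colours encoded as values, converts them into examples.

Suppose that there is no such structure. The vectors $(\ell_{c_0}-\ell_c)_{c\in\mathcal B}$ are closed under addition. By rational approximation, their convex hull also misses the open positive orthant. Separation gives a probability distribution $\lambda$ on $\mathcal B$ such that
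$$\ell_{c_0}\le\sum_c\lambda_c\ell_c \tag{5}$$
in every coloured structure. By averaging, we may take $\lambda$ invariant under $\Gamma$.

Take any weighted structure with strictly positive weights, values $\theta$, and a colour $o$. Colour $\Omega\times\mathcal O$ by its second coordinate and multiply the weight of $(z,o)$ by $e^{\eta\theta(z)}$. Up to a term independent of $c$ and $\eta$,
$$\ell_c=\log\mathbf E\exp\Big(\eta\sum_{v:\,cv=o}X_v\Big).$$
Since (5) is an equality at $\eta=0$, it also holds for the second derivatives there. These are the variances of the displayed sums. Summing over $o$ gives $\langle A,\operatorname{Cov}X\rangle\ge0$, where
$$A_{uv}=\lambda\{c:cu=cv\}-\mathbf 1[c_0u=c_0v].$$
By continuity, this holds in all examples. The matrix $A$ is symmetric and invariant, has zero diagonal, and is non-positive on mirror pairs. Lemma 2 forces $A=0$. Every $c$ in the support of $\lambda$ therefore has the same fibres as $c_0$, so $c=\pi c_0$ for a permutation $\pi$ of $\mathcal O$.

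Let $\Pi$ be the group generated by these permutations, and fix a coloured structure. Applying (5) after renaming the colours gives
$$\ell_{\tau c_0}\le\sum_\pi\lambda_{\pi c_0}\,\ell_{\tau\pi c_0}\qquad(\tau\in\Pi).$$
The set of $\tau\in\Pi$ maximizing $\ell_{\tau c_0}$ is closed under right multiplication by the generators, so it is all of $\Pi$. Hence $\ell_c=\ell_{c_0}$ for every $c$ in the support of $\lambda$, in every coloured structure.

By continuity, the corresponding sums of weights also agree when $\Omega=V$, $\chi=c_0$, the $W_p$ indicate the atoms of $\varphi$, and $\alpha$ is arbitrary. Comparing the coefficients of $\prod_v\alpha(v)$ gives
$$|\{\gamma\in\Gamma:c_0\gamma=c\}|=|\{\gamma\in\Gamma:c_0\gamma=c_0\}|>0.$$
This contradicts $c\in\mathcal B$. □

### Recognition of Mirror Pairs

Given distinct $u,v$, start with $U_0=\{u\}$ and $U_0'=\{v\}$. Obtain $U_{i+1}$ from $U_i$ by adding every variable adjacent to $U_i$ but not to $U_i'$. Define $U_{i+1}'$ symmetrically, and let $U_*,U_*'$ be the final sets.

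Suppose that a reflection $\sigma$ with halves $U\ni u$ and $U'$ sends $u$ to $v$. By induction, $U_i\subseteq U$ and $U_i'=\sigma U_i$: a neighbour of $U_i$ cannot lie in $U'$, and if it is fixed then it is also adjacent to $U_i'$. At the end, every neighbour of $U_*$ outside $U_*$ is adjacent to both halves and is therefore fixed.

It follows that $\{u,v\}$ is a mirror pair exactly when two conditions hold. First, $U_*$ and $U_*'$ are disjoint and non-adjacent. Second, some bijection $U_*\to U_*'$ sends $u$ to $v$ and, with the other arguments left unchanged, carries the atoms meeting $U_*$ onto those meeting $U_*'$. The second condition is one isomorphism test for labelled incidence graphs.

Conversely, encode two graphs by a binary predicate, with atoms in both directions on each edge. Using a second predicate, join a new variable $u$ to all vertices of the first graph and a new variable $v$ to all vertices of the second. Using a third predicate, join one further variable to $u$ and $v$. Then $\{u,v\}$ is a mirror pair if and only if the graphs are isomorphic. □
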